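# Decentralized Sum-of-Nonconvex Quadratic Optimization: A Near-Tight Trade-off Between Rounds and Gradients for Prescribed Hessian Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a strongly convex average of $N$ possibly nonconvex quadratics. The spectrum of the average Hessian lies in a set $K\subset[\sigma,1]$, a finite union of intervals of length at least $\eta$. The component Hessians have mean-square deviation at most $\ell^2$, where $1\le\ell\le\sqrt N$. For every such $K$, we characterize how many adaptive rounds are needed with a budget of $T$ component gradients. The characterization holds up to factors that are $N^{o(1)}$ when $\log(T/\sigma\eta)=N^{o(1)}$. The answer is the polynomial problem behind conjugate gradients, with an added limit on how far the polynomial may overshoot in the gaps of $K$.

One algorithm attains the bound without knowing $K$, and the lower bound covers all randomized algorithms. If $K\supseteq[1/2,1]$, the lower bound also applies to the communication rounds of span algorithms with local updates on a path network. For $K=[\sigma,1]$, both resources can be nearly optimal at once. For other spectra they cannot: near-optimal computation can raise the number of rounds by a factor arbitrarily close to $N^{1/4}$, even when every component is smooth.

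## 1 Introduction

When data are spread over a network, an optimization method pays for local gradients and for rounds of communication. We study the relation between these costs for

$$
\min_{x\in\mathbb R^d} f(x):=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\tfrac12x^\top A_ix-b_i^\top x. \tag{1}
$$

Each of $m$ agents stores $n$ components, so $N=mn$. The symmetric matrices $A_i$ may be indefinite, but their average $A$ is positive definite. Shift-and-invert PCA (Garber et al. 2016) reduces to (1), and it is the main application of sum-of-nonconvex optimization.

Liu and Low (2024) proposed PMGT-KatyushaX for decentralized sum-of-nonconvex problems. Up to logarithms, it uses $n+n^{3/4}\sqrt\kappa$ stochastic first-order oracle (SFO) calls per agent and $(\sqrt n+n^{1/4}\sqrt\kappa)/\sqrt\gamma$ communication rounds. Here $\kappa$ is the condition number and $\gamma$ is the spectral gap of the network. They asked whether this computation can be combined with less communication.

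For (1), two existing approaches set the benchmarks. (i) Variance reduction makes few passes over the data, but its accelerated guarantees use only the endpoints of the spectrum. (ii) Conjugate gradients (CG) exploits the whole spectrum and may need far fewer than $\sqrt\kappa$ rounds, but every round is a full pass. We determine how far these advantages can be combined.

Let the spectrum lie in $K$, let $\ell^2$ bound the mean-square deviation of the $A_i$, and put $\delta=\ell/\sqrt N$. Under the assumptions of Section 3, and up to the factor $\Phi$ defined there, we prove the following.

- **Computation.** The optimal number of passes is one plus the number of CG iterations for $K\cap[0,\delta]$.
- **Rounds.** Given a larger budget of $T$ SFO calls, the optimal number of adaptive rounds is the least degree of a polynomial $p$ satisfying
$$
p(0)=1,\qquad |p|\le\tfrac12\ \text{ on }K,\qquad \log|p(x)|\le\frac TN+\frac{T\operatorname{dist}(x,K)^2}{\ell^2}\ \text{ on }[0,1]. \tag{2}
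$$
- **Incompatibility.** For every $0<\alpha<1/4$, there is a spectrum on which $N^{\alpha+o(1)}$ rounds suffice, and on which $N^{1+o(1)}$ SFO calls also suffice. Yet every algorithm needs $N^{1/4-o(1)}$ rounds or $N^{1+\alpha-o(1)}$ calls.

So for quadratics with interval spectrum, the polynomial dependence of communication on the data size can be removed. Relative to the best number of rounds for a general spectrum, it cannot.

**Paper Organization.** Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 gives the algorithm, and Section 5 gives the lower bounds and their consequences. Section 6 outlines the proofs and Section 7 concludes. Complete proofs are in the appendix.

## 2 Related Work

### 2.1 Decentralized and Sum-of-Nonconvex Optimization

Scaman et al. (2017) and Hendrikx, Bach, and Massoulié (2021) established optimal decentralized rates for convex local functions and convex components, respectively. Ye et al. (2023) obtained near-optimal communication with nonconvex local functions, using full gradients.

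On one machine, Katyusha X (Allen-Zhu 2018) needs $\tilde O(N+N^{3/4}\sqrt\kappa)$ calls. Zhou and Gu (2019) proved a matching lower bound for span algorithms under mean-square smoothness. Our lower bound on computation adapts their instance, in which each component owns one block. Peng, Tang, and Jia (2026) gave lower bounds under individual smoothness for nonconvex and PL objectives. These results do not use the shape of the spectrum.

### 2.2 Krylov Methods and Structured Spectra

**Exact products.** Polynomial degree governs the matrix-vector complexity of linear systems (Dereziński, Epperly, and Meyer 2026; Chen et al. 2026). We use their rotation argument, which goes back to Chewi et al. (2024). To handle local updates, we split a chain between distant agents, as in Arjevani and Shamir (2015) and Scaman et al. (2017).

**Inexact products.** Greenbaum (1989) related finite-precision CG to polynomials on a blurred spectrum. Musco, Musco, and Sidford (2018) found spectra with few clusters on which blurring forces a large degree, and our separating example has a similar shape. Our analysis of inexact GMRES follows Simoncini and Szyld (2003) and Sifuentes, Embree, and Morgan (2013).

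Solving shifted systems is the idea of Catalyst and APPA (Lin, Mairal, and Harchaoui 2015; Frostig et al. 2015). Recursion over spectral scales appears in Kelner et al. (2022), and nested batch sizes appear in Zhou, Xu, and Gu (2018). To our knowledge, condition (2), its necessity and sufficiency, and the incompatibility result are new.

| Method | Problem | Total SFO calls | Communication rounds |
|---|---|---|---|
| PMGT-KatyushaX | smooth, composite | $m(n+n^{3/4}\sqrt\kappa)$ | $(\sqrt n+n^{1/4}\sqrt\kappa)/\sqrt\gamma$ |
| CG with tree aggregation | quadratic, spectrum $K$ | $N\,D(K)$ | $\Delta D(K)$ |
| **Ladder-GMRES (this paper)** | quadratic, spectrum $K$ | $\Phi T$, for any $T\ge T_*$ | $\Phi\Delta R_*(T)$ |
| **Lower bound (this paper)** | quadratic, $K\supseteq[1/2,1]$, span algorithms on a path | $T\gtrsim T_*$ | $\gtrsim\Delta R_*(\tilde O(T))-O(\Delta)$ |

*Table 1: Complexities up to logarithms. The notation is defined in Section 3, and $\Delta$ is the network diameter.*

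## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms. For a tuple $X=(X_1,\dots,X_N)$, its average is $\bar X$, so $A=\bar A$. We also put $b=\frac1N\sum_i b_i$. The letters $C$ and $c$, and all $O(\cdot)$ terms, stand for universal constants.

### 3.2 Problem Formulation

Throughout, $N\ge2$ and $1\le\ell\le\sqrt N$. The set $K\subset[\sigma,1]$, with $\sigma>0$, is a nonempty finite union of closed intervals, each of length at least $\eta>0$.

**Definition 3.1.** The class $\mathcal Q(K,\ell)$ consists of the instances of (1), in any dimension, with

$$
\operatorname{spec}(A)\subset K,\qquad \frac1N\sum_i(A_i-A)^2\preceq\ell^2I.
$$

An algorithm *solves* the class if, on each instance, it returns $x$ with $\|\nabla f(x)\|\le\frac12\|\nabla f(0)\|$ with probability at least $2/3$.

Restarting gives relative accuracy $\epsilon$ at $O(\log(1/\epsilon))$ times the cost. Liu and Low assume $-\ell_2I\preceq A_i\preceq\ell_1I$ with $\ell_2\ge\ell_1$. Averaging $(\ell_1I-A_i)(\ell_2I+A_i)\succeq0$ shows that the variance bound then holds with $\ell^2=\ell_1\ell_2$.

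An SFO call returns $\nabla f_i(x)$ for a chosen $i$ and $x$. We count calls over all agents and measure rounds in two ways.

- In the **batch model**, an arbitrary randomized algorithm submits calls in batches. All calls in a batch are chosen before any of them is answered.
- In the **network model**, each agent holds a subspace, initially $\{0\}$. It may query one of its own components at a vector in this subspace and add the answer to it. A communication round adds the neighbors' subspaces. Any number of local calls is allowed between rounds, and the output lies in the subspace of agent 1. We call these *span algorithms*. Their coefficients may depend arbitrarily on the instance.

**Definition 3.2.** For compact $E\subset(0,1]$, let $D(E)$ be the least degree of a real polynomial with $p(0)=1$ and $|p|\le1/2$ on $E$. Put

$$
\delta=\ell/\sqrt N,\qquad T_*=N\bigl(1+D(K\cap[0,\delta])\bigr).
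$$

Let $R_*(T)$ be the least degree of a real polynomial satisfying (2).

For a budget $T\ge N$, define

$$
\Lambda=\log\frac{16T}{\sigma\eta},\qquad \Phi=\Lambda^{C}\exp\Bigl(C\sqrt{\log N\,\log\Lambda}\Bigr).
$$

If $\Lambda=N^{o(1)}$, then $\Phi=N^{o(1)}$.

## 4 Ladder-GMRES

### 4.1 The Algorithm

The algorithm solves systems in $A+sI$ along a ladder of shifts. Each system preconditions the one with the next smaller shift. Small shifts are visited rarely and use large samples. Large shifts are visited often and use small samples.

**Sampled products.** The routine $\mathrm{Mult}(x,\rho)$ forms $C\Lambda$ independent minibatch estimates of $Ax$, each of size $\lceil100\ell^2/\rho^2\rceil$. It returns one that lies within $2\rho\|x\|/3$ of more than half of them, or any of them if there is none. If the total sample would exceed $N$, it computes $Ax$ exactly.

By Chebyshev's inequality, each estimate is within $\rho\|x\|/3$ of $Ax$ with probability at least $0.9$. So the output has error at most $\rho\|x\|$, except with probability $e^{-cC\Lambda}$. The routine uses one batch.

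**Schedules.** Let $\Gamma\ge2$ be a power of two of order $\exp\sqrt{\log N\log\Lambda}$. A *schedule* specifies:

- a first shift $s_1\in(\delta/4,4]$, which determines $s_0=0$ and $s_{j+1}=\min\{\Gamma s_j,4\}$ up to $s_J=4$;
- a step count $k_j$ and a tolerance $\theta_j\le1$ for each $j<J$.

All of $s_1,k_j,\theta_j$ are powers of two between $e^{-C\Lambda}$ and $e^{C\Lambda}$.

> **Algorithm 1.** $\mathrm{Solve}_j(v)$, approximating $(A+s_jI)^{-1}v$
> 1. If $j=J$, return $v/4$.
> 2. Set $y=\mathrm{Refine}_j(v)$.
> 3. Return the result of $k_j$ steps of GMRES on $Hx=y$, started at zero. Each product $Hu$ is computed as $u-(s_{j+1}-s_j)\,\mathrm{Refine}_j(u)$.
>
> **Algorithm 2.** $\mathrm{Refine}_j(v)$, approximating $(A+s_{j+1}I)^{-1}v$
> 1. Set $x=0$ and repeat $\lceil\log_2(2/\theta_j)\rceil$ times:
> $$x\leftarrow x+\mathrm{Solve}_{j+1}\bigl(v-s_{j+1}x-\mathrm{Mult}(x,\theta_js_{j+1}/8)\bigr).$$
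> 2. Return $x$.

**Choosing the schedule.** A *trial* starts from $x=0$ and repeats $x\leftarrow x+\mathrm{Solve}_0(b-Ax)$ a total of $C\Lambda$ times, with exact residuals. Its cost is determined by its schedule. Ladder-GMRES discards the schedules that exceed the SFO bound derived in Appendix B.2. It tries the rest in increasing order of their number of batches, and stops when an exact check shows $\|Ax-b\|\le\|b\|/2$.

### 4.2 Main Theorem

**Theorem 4.1.** *Let $T\ge T_*$. On every instance of $\mathcal Q(K,\ell)$, Ladder-GMRES makes at most $\Phi T$ SFO calls. With probability at least $2/3$, it returns a solution within $\Phi R_*(T)$ batches. It is given $\ell$, $T$ and $\Lambda$, but not $K$.*

*On a connected network of diameter $\Delta$, it can be run as a span algorithm with $\Phi\Delta R_*(T)$ communication rounds and one vector per message.*

**Remark 4.2.** A network with spectral gap $\gamma$ has $\Delta=O(\log m/\sqrt\gamma)$ (Chung, Faber, and Manteuffel 1994). The network dependence is therefore that of accelerated gossip, up to a logarithm.

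## 5 Lower Bounds

**Theorem 5.1.** *Let $T\ge N$.*

*(a) Suppose a randomized algorithm solves $\mathcal Q(K,\ell)$ with at most $T$ SFO calls in at most $R$ batches. Then*
$$
T_*\le C\Lambda T,\qquad R_*(C\Lambda^2T)\le C\Lambda R.
$$

*(b) Suppose $K\supseteq[1/2,1]$ and the network is a path with $m\ge3$ agents. If a span algorithm solves $\mathcal Q(K,\ell)$ with at most $T$ SFO calls and $S$ communication rounds, then*
$$
T_*\le C\Lambda T,\qquad R_*(C\Lambda^2T)\le C\Lambda^2(1+S/m).
$$

Theorems 4.1 and 5.1(a) determine the achievable region in the batch model, up to factors $\Phi$ in both coordinates. The next corollary describes its ends.

**Corollary 5.2.**

*(a) For every $K$ and $T$, we have $R_*(T)\ge D(K)$, with equality once $T\ge N\,D(K)\log(1/\sigma)$.*

*(b) For every $K$, we have $R_*\bigl(T_*\log(e/\sigma)\bigr)=O\bigl(D(K)\,N^{1/4}\ell^{-1/2}\log(e/\sigma)\bigr)$.*

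*(c) If $K=[\sigma,1]$ and $\sigma\le1/2$, then $T_*=\Theta\bigl(N+N^{3/4}\sqrt{\ell/\sigma}\bigr)$, and $R_*(T)=\Theta(\sigma^{-1/2})$ for every $T$.*

By (c), there is no trade-off for an interval. By (b), near-optimal computation never costs much more than a factor $N^{1/4}$ in rounds. That exponent is sharp.

**Theorem 5.3.** *Fix $0<\alpha<1/4$. For large $N$, there is a set $K\subset[N^{-1/2},1]$, made of polylogarithmically many intervals, with the following properties. They hold on the subclass of $\mathcal Q(K,1)$ in which every $\|A_i\|\le4$.*

1. *One algorithm solves it with $N^{\alpha+o(1)}$ batches and $N^{1+\alpha+o(1)}$ SFO calls.*
2. *Another solves it with $N^{1/4+o(1)}$ batches and $N^{1+o(1)}$ SFO calls.*
3. *Every randomized algorithm needs $N^{1/4-o(1)}$ batches or $N^{1+\alpha-o(1)}$ SFO calls.*

*The same statements hold for span algorithms on a path of $m\ge3$ agents, with communication rounds in place of batches and each round bound multiplied by $m$.*

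## 6 Proof Sketch of Theorems 4.1 and 5.1

For the upper bound, take a polynomial $p$ satisfying (2) and put $U(s)=\log p(-s)$. We keep a sparse subset of its zeros. This gives a polynomial of degree about $U(s_{j+1})/U(s_j)$ that certifies the convergence of GMRES at level $j$. These ratios telescope, so level $j$ is visited about $U(s_j)$ times. The overshoot bound in (2) lets that level tolerate noise $\ell\sqrt{U(s_j)/T}$, which needs $T/U(s_j)$ samples per visit. Each level thus costs about $T$ in total.

For the lower bound, divide the components into $B$ groups. Any $B-1$ consecutive calls miss some group. Changing that group moves the average Hessian by about $\ell/\sqrt B$, within the variance bound. Different stretches of calls miss different groups, and an exact identity (Lemma C.2) combines these changes at the cost of one polynomial factor per stretch. Hence $\log|p|\lesssim T/B$ at distance $\ell/\sqrt B$ from $K$. Varying $B\le N$ gives (2).

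## 7 Conclusions and Future Work

For sum-of-nonconvex quadratics, one polynomial extremal problem describes the trade-off between rounds and component gradients, up to the factor $\Phi$. Some questions remain. We do not know whether $\Phi$ can be made polylogarithmic, or whether the dependence on $\log(1/\eta)$ can be removed. Our matching lower bound uses mean-square smoothness. For individually smooth components, we prove only the separation in Theorem 5.3. The lower bound with local updates is restricted to span algorithms and to $K\supseteq[1/2,1]$.

---

# Appendix

Appendix A collects facts about polynomials. Appendices B and C prove Theorems 4.1 and 5.1. Appendix D proves the remaining statements.

## A Established Results

We use two classical facts.

**Chebyshev polynomials.** For $0<u\le v$, some polynomial of degree $O(\sqrt{v/u})$ has $p(0)=1$, $|p|\le1/2$ on $[u,v]$, and $|p|\le1$ on $[0,v]$. For $v\ge2u$, we have $D([u,v])=\Theta(\sqrt{v/u})$. In particular, $1\le R_*(T)=O(\sigma^{-1/2})$.

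**Markov's inequality.** If $\deg q\le g$ and $|q|\le M$ on an interval $I$, then $|q^{(j)}|\le(2g^2/|I|)^jM$ on $I$. Taylor expansion gives

$$
|q(z)|\le M\exp\bigl(2g^2\operatorname{dist}(z,I)/|I|\bigr)\qquad(z\in\mathbb C). \tag{3}
$$

The case $j=1$ also shows that $\max_I|q|$ is at most twice the maximum of $|q|$ over $4g^2+1$ equally spaced points of $I$. We call these points a *net* of $I$.

Call $p$ *normalized* if $p(0)=1$ and all its zeros lie in $[\sigma,1]$. Such a polynomial satisfies

$$
|p|\le1\ \text{ on }[0,\sigma],\qquad |p|\le\sigma^{-\deg p}\ \text{ on }[0,1]. \tag{4}
$$

**Lemma A.1.** *Any polynomial with $p(0)=1$ can be replaced by a normalized one of the same degree without increasing $|p|$ on $[\sigma,1]$.*

*Proof.* Replace each zero $\zeta$ first by $|\zeta|$, and then by the nearest point of $[\sigma,1]$. Neither step increases $|1-x/\zeta|$ for $x\in[\sigma,1]$. ∎

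By (4), this replacement preserves condition (2).

## B Theoretical Analysis of Ladder-GMRES

### B.1 Supporting Lemmas

An *$(s,\theta)$-solver* maps each $v$ to a vector within $\theta\|x^*\|$ of $x^*=(A+sI)^{-1}v$. In this subsection, assume that every call of Mult meets its tolerance.

**Lemma B.1.** *If $\mathrm{Solve}_{j+1}$ is an $(s_{j+1},1/4)$-solver, then $\mathrm{Refine}_j$ is an $(s_{j+1},\theta_j)$-solver.*

*Proof.* Write $\theta=\theta_j$ and $e=x^*-x$. The system passed to $\mathrm{Solve}_{j+1}$ has solution $e+u$, where $\|u\|\le\theta\|x\|/8\le\theta(\|x^*\|+\|e\|)/8$. The next error is at most

$$
\tfrac14\|e+u\|+\|u\|\le\tfrac12\|e\|+\tfrac\theta4\|x^*\|.
$$

Iterating $\lceil\log_2(2/\theta)\rceil$ times proves the claim. ∎

**Lemma B.2.** *Let $s=s_j$, $s'=s_{j+1}$ and $h=(\sigma+s)/(\sigma+s')$. Let $1\le g\le e^{O(\Lambda)}$ and $e^{-O(\Lambda)}\le\rho\le s'$. Suppose a polynomial $q$ of degree at most $g$ satisfies:*

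- *$q(-s)=1$, and all zeros of $q$ are real and at least $e^{-O(\Lambda)}$;*
- *each $\lambda\in K\cap[0,s']$ lies in an interval of length $\rho$ on which $|q|\le1/4$.*

*Then there are powers of two*
$$
k_j=O(g\Lambda^2),\qquad \theta_j=\Theta\bigl(h\rho/(s'g^2\sqrt{k_j})\bigr)
$$
*such that $\mathrm{Solve}_j$ is an $(s,1/4)$-solver whenever $\mathrm{Refine}_j$ is an $(s',\theta_j)$-solver.*

*Proof.* Put $w(x)=(x+s)/(x+s')$ and $H=w(A)$, so that $hI\preceq H\preceq I$. The products in Algorithm 1 approximate $Hu$ within $\theta_j\|u\|$. For $x^*=(A+sI)^{-1}v$, the right-hand side satisfies $\|y-Hx^*\|\le\theta_j\|x^*\|$.

*A polynomial that is small near the spectrum of $H$.* Let $\varrho=h\rho/(100g^2s')$. With the product over the zeros of $q$, define

$$
F(w)=(1-w)^a\prod_\zeta\Bigl(1-\frac{w}{w(\zeta)}\Bigr).
$$

Then $F(0)=1$. Direct substitution gives $F(w(x))=(1-w(x))^{a+\deg q}q(x)$. Consider a complex $w$ within $\varrho$ of $w(\lambda)$, where $\lambda\in K$.

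- If $\lambda\le s'$, then $1-w(\lambda)\ge1/4$, because $s'\ge2s$. Hence $w=w(x)$ for some $x$ with $|x-\lambda|\le32s'\varrho\le\rho/(3g^2)$. By (3), $|q(x)|\le1/2$. Also $|1-w|\le1$, so $|F(w)|\le1/2$.
- If $\lambda>s'$, then $|1-w|\le0.51$, and each factor of the product is at most $e^{O(\Lambda)}$ in modulus. A suitable $a=O(g\Lambda)$ gives $|F(w)|\le1/2$.

Replace $F$ by its $O(\Lambda)$-th power, so that $|F|\le h\varrho/100$ on these discs. Take $k_j\ge\deg F$ and $\theta_j\le\varrho/(2\sqrt{k_j})$, each within a factor of two.

*Inexact GMRES.* Let $u_t$ be the orthonormal Arnoldi vectors, and let $e_t$ be the errors in their products. The run is exact GMRES for $H+E$, where $E=\sum_te_tu_t^\top$ and $\|E\|\le\sqrt{k_j}\,\theta_j\le\varrho/2$.

The boundary of the $\varrho$-neighborhood of $\operatorname{spec}(H)$ has length at most $\pi(1+2\varrho)$. On it, the resolvent of $H+E$ has norm at most $2/\varrho$. Cauchy's formula gives $\|F(H+E)\|\le h/50$. So the output $x$ satisfies $\|y-(H+E)x\|\le h\|y\|/50$.

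Since $\theta_j$ and $\|E\|$ are at most $h/200$, we obtain $\|(H+E)(x-x^*)\|\le0.04h\|x^*\|$. The least singular value of $H+E$ is at least $0.99h$, which finishes the proof. ∎

Now fix a normalized $p$ of degree $R_*=R_*(T)$ satisfying (2). Put $P=T/N$ and

$$
U(s)=\log p(-s)=\sum_\zeta\log(1+s/\zeta).
$$

The function $U$ is increasing and concave, with $U(0)=0$. Therefore $U(ts)\le tU(s)$ for $t\ge1$. Also $U(4)=O(\Lambda R_*)$.

**Lemma B.3.** *For $0\le s<s'$, there is a polynomial $p_1$ of degree at most $4U(s')+1$ such that $p_1(-s)=1$ and $|p_1|\le e^{-U(s)}|p|$ on $[0,2s']$. Its zeros lie in $[\min\{\sigma,2s'\},2s']$.*

*Proof.* Write $p(x)/p(-s)=\prod_\zeta(\zeta-x)/(\zeta+s)$. For $\zeta>2s'$, put $t_\zeta=(2s'+s)/(\zeta+s)$. For $x\in[0,2s']$ and $u=(x+s)/(2s'+s)$, Bernoulli's inequality gives

$$
\frac{\zeta-x}{\zeta+s}=1-t_\zeta u\ge(1-u)^{t_\zeta}.
$$

Replace all these factors by $(1-u)^{\lceil\sum t_\zeta\rceil}$. The new degree is at most $1+\sum_\zeta\min\{1,3s'/\zeta\}$. Finally, $\min\{1,3y\}\le4\log(1+y)$ for $y\ge0$. ∎

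**Lemma B.4.** *Suppose $\delta/4\le s<s'\le4$ and $U(s)\ge4P$. Then a polynomial as in Lemma B.2 exists with*

$$
g=O\Bigl(\Lambda\frac{U(s')}{U(s)}\Bigr),\qquad \rho=\min\Bigl\{\frac s8,\ \ell\sqrt{\frac{U(s)}{4T}}\Bigr\}.
$$

*Proof.* Note that $\delta/32\le\rho\le1/2$. Each $\lambda\in K\cap[0,s']$ is an endpoint of an interval $I\subset[0,1]\cap[0,2s']$ of length $\rho$. By (2) and Lemma B.3, on $I$ we have

$$
\log|p_1|\le P+T\rho^2/\ell^2-U(s)\le-U(s)/2.
$$

Let $\tau=\rho/(2(4U(s')+1)^2)\ge e^{-O(\Lambda)}$. For $x\in I$ and $z=x+\mathrm i\tau$, inequality (3) gives $\log|p_1(z)|\le1-U(s)/2\le-U(s)/4$.

Sort the zeros of $p_1$ and keep every $\nu$-th one. Let $q$ have the retained zeros, with $q(-s)=1$. The function $\zeta\mapsto\log(|\zeta-z|/(\zeta+s))$ is a unimodal function minus a monotone one. Its total variation plus its supremum norm on $[0,8]$ is at most $C_1\Lambda$, for a universal constant $C_1$. Comparing each retained zero with its group of $\nu$ consecutive zeros gives

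$$
\log|q(x)|\le\log|q(z)|\le\frac{\log|p_1(z)|}{\nu}+C_1\Lambda\le-\frac{U(s)}{4\nu}+C_1\Lambda.
$$

Take $\nu=\lfloor U(s)/(4C_1\Lambda+8)\rfloor$ if this is positive. Then $|q|\le e^{-2}$ on $I$, and the degree is as claimed.

Otherwise $U(s)=O(\Lambda)$, and $q=p_1$ works, since $U(s)\ge4$. ∎

### B.2 Proof of Theorem 4.1

We first exhibit one good schedule. Let $s_1$ be the least power of two above $\delta/4$ for which $U(s_1)\ge4P$ or $s_1=4$. By minimality, either $s_1\le\delta/2$ or $U(s_1)\le8P$.

**Level 0.** If $s_1\le\delta/2$, take a normalized polynomial attaining $D(K\cap[0,\delta])$. Its degree is at most $\min\{P,R_*\}$, because $T\ge T_*$. Otherwise take $p_1$ from Lemma B.3 with $(s,s')=(0,s_1)$.

In both cases the square of the polynomial is at most $1/4$ on $K\cap[0,2s_1]$. Each point of $K\cap[0,s_1]$ lies in an interval of length $\min\{\eta,s_1\}$ inside that set. So Lemma B.2 applies with $g_0=O(\min\{P,\Lambda R_*\})$.

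**Levels $1\le j<J$.** These exist only if $s_1<4$, in which case $U(s_j)\ge4P$. Lemma B.4 supplies $g_j$ and $\rho_j$.

The map $v\mapsto v/4$ is a $(4,1/4)$-solver. Induction with Lemmas B.1 and B.2 shows that $\mathrm{Solve}_0$ is a $(0,1/4)$-solver. A trial therefore reaches $\|x-A^{-1}b\|\le\frac\sigma2\|A^{-1}b\|$, which implies $\|Ax-b\|\le\|b\|/2$.

**Batches.** One call of $\mathrm{Solve}_j$ directly makes $O(g_j\Lambda^3)$ calls to Mult, and as many to $\mathrm{Solve}_{j+1}$. Let $M_j$ count the Mult calls at level $j$ in one call of $\mathrm{Solve}_0$. Then $M_0=O(g_0\Lambda^3)$, and for $j\ge1$ the ratios telescope:

$$
M_j\le\Lambda^{O(J)}P\,\frac{U(s_{j+1})}{U(s_1)}\le\Lambda^{O(J)}U(s_{j+1})\le\Lambda^{O(J)}R_*. \tag{5}
$$

**SFO calls.** Level 0 costs $O(NM_0)\le\Lambda^{O(1)}T$. At level $j\ge1$, we have $h\ge1/\Gamma$ and $g_j=O(\Gamma\Lambda)$. So the tolerance of Mult is at least $\rho_j/(\Gamma\Lambda)^{O(1)}$, and one call costs at most

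$$
(\Gamma\Lambda)^{O(1)}\Bigl(\frac{T}{U(s_j)}+\frac{\ell^2}{s_j^2}\Bigr).
$$

By (5) and concavity,

$$
\frac{M_jT}{U(s_j)}\le\Lambda^{O(J)}\Gamma T,\qquad
\frac{M_j\ell^2}{s_j^2}\le\Lambda^{O(J)}\Gamma P\frac{\ell^2}{s_1s_j}\le16\Lambda^{O(J)}\Gamma T.
$$

The good trial thus uses at most $\Lambda^{O(J)}\Gamma^{O(1)}T$ calls. This is the threshold at which schedules are discarded.

**Conclusion.** There are $\Lambda^{O(J)}$ schedules. Those tried before the good one use no more batches than it does. Since $J=O(1+\log N/\log\Gamma)$, all overheads are bounded by $\Phi$. The good trial makes $e^{O(\Lambda)}$ calls to Mult, so all of them succeed with probability at least $2/3$ when the repetition constant is large enough.

On a network, agent 1 runs the algorithm. It broadcasts query vectors and collects minibatch sums along a shortest-path tree, with shared randomness fixing the samples. Each batch takes $O(\Lambda\Delta)$ rounds. ∎

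## C Theoretical Analysis of the Lower Bounds

Cases (a) and (b) refer to the two parts of Theorem 5.1.

### C.1 Supporting Lemmas

**Lemma C.1.** *Let $0<\epsilon\le1/2$. Under either hypothesis of Theorem 5.1, there is a number $T_1=O(T\log(1/\epsilon))$, with $T_1\ge N$, that has the following property.*

*For each instance with all $b_i=b$ and $\|b\|\le1$, there are an index sequence of length $T_1$ and a polynomial $r=1-\bar X\pi(X)$ in noncommuting variables $X_1,\dots,X_N$ such that:*

1. *every monomial of $r$, read from right to left, is a subsequence of the index sequence;*
2. *$\|r(A_1,\dots,A_N)b\|\le2\epsilon$;*
3. *in case (a), $\deg r=O(R\log(1/\epsilon))$;*
4. *in case (b), the distances between the owners of consecutive letters in any monomial sum to $O((S+m)\log(1/\epsilon))$.*

*Proof.* Restart the algorithm $O(\log(1/\epsilon))$ times on the current residual. Accept a correction only if an exact check shows that it halves the residual. This reaches residual $\epsilon$ with probability at least $2/3$. Each check costs $N$ calls, together with one batch or $O(m)$ communication rounds.

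In case (b), a successful run outputs $\pi(A_1,\dots,A_N)b$, and its monomials respect the order of calls and messages. Append $1,\dots,N$ to the sequence of queried indices to account for the factor $\bar X$, and pad the sequence to length $T_1$.

In case (a), let the $A_i$ act on $d\times M$ matrices by left multiplication, with linear term $be_1^\top$. Conjugate this instance by a Haar orthogonal map $O$ of $\mathbb R^{dM}$. The result is in the same class.

Reveal $O$ only on the span of the vectors exchanged so far, processing all queries of a batch before its answers. Conditionally, $O$ remains a Haar isometry between the orthogonal complements. So each new direction named by the algorithm is uniform on the complement in the unrotated coordinates. It can be generated by projecting and normalizing a fresh standard Gaussian matrix $G_t$.

Thus each unrotated query is a linear combination of $be_1^\top$, answers from earlier batches, and the $G_t$ generated so far. The same holds for the output, which has the form

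$$
\pi(A_1,\dots,A_N)be_1^\top+\sum_t\pi_t(A_1,\dots,A_N)G_t.
$$

Here $\pi$ respects the order of calls, and its degree is at most the number of batches.

Let $v$ be the projection of $e_1$ onto the orthogonal complement of all rows of all the $G_t$. The number of rows is bounded independently of $M$. For large $M$, we therefore have $\|v\|\ge1/2$ with probability at least $0.9$. Take a successful run on this event, and multiply its residual on the right by $v/\|v\|$. This gives $\|v\|\,\|r(A_1,\dots,A_N)b\|\le\epsilon$. ∎

The next identity is the main step. Evaluation on block bidiagonal matrices is a standard device for noncommutative difference quotients (Kaliuzhnyi-Verbovetskyi and Vinnikov 2014). Here the order of the queries makes the expansion terminate.

**Lemma C.2.** *Let $r$ satisfy property 1 of Lemma C.1. Cut the index sequence into consecutive epochs, numbered $0,\dots,Q-1$ from last to first. Let $X,Z^0,\dots,Z^{Q-1}$ be tuples of square matrices of one size, with $Z_i^k=0$ whenever $i$ occurs in epoch $k$.*

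*Let $Y_i^j(t)$ be block tridiagonal, with diagonal blocks $X_i+Z_i^0,\dots,X_i+Z_i^j$ and with $-tZ_i^k$ in positions $(k,k+1)$ and $(k+1,k)$. Then*

$$
r(X)=\sum_{j=0}^{Q-1}[t^j]\;r(Y^j(t))_{0j},
$$

*where $[t^j]$ extracts the coefficient of $t^j$.*

*Proof.* Let $\hat Y_i$ be block upper bidiagonal. Its diagonal is $X_i+Z_i^0,\dots,X_i+Z_i^{Q-1},X_i$, and its block $(k,k+1)$ is $-Z_i^k$. Every block row sums to $X_i$. Hence

$$
r(X)=\sum_{j=0}^{Q}r(\hat Y)_{0j}.
$$

Expand a monomial as a sum over walks on the blocks, reading from left to right and hence backwards in time. A step from $k$ to $k+1$ needs a letter that is absent from epoch $k$. By induction, this letter belongs to an epoch numbered at least $k+1$. No walk reaches block $Q$, so that term vanishes.

For $j<Q$, the coefficient of $t^j$ in $r(Y^j(t))_{0j}$ counts exactly the walks from $0$ to $j$ with no backward step. It therefore equals $r(\hat Y)_{0j}$. ∎

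### C.2 Proof of Theorem 5.1

Fix $\epsilon=e^{-C\Lambda}$ with $C$ large, so that $T_1=O(\Lambda T)$. All nets below are for degree $T_1$. Put $\eta_0=\frac12\min\{\eta,1/N\}$.

For tuples of matrices we use the norm $\|X\|_{\rm ms}=\|\frac1N\sum_iX_i^\top X_i\|^{1/2}$. Subtracting the average does not increase it.

**Base tuples.** In case (a), let $I_0=[0,1]$, and let $X_i(\mu)$ be the scalar $\mu\in I_0$.

In case (b), let $I_0=[0,1/2]$, $m_0=\lfloor m/3\rfloor$ and $\cos\vartheta=1-2\mu$. Components of the first $m_0$ agents get the upper sign, and components of the last $m_0$ agents get the lower sign, in

$$
X_i(\mu)=\tfrac12I+\frac{m}{4m_0}\begin{pmatrix}\cos\vartheta&\pm\sin\vartheta\\ \pm\sin\vartheta&-\cos\vartheta\end{pmatrix}.
$$

All other components equal $I/2$. Then $\bar X(\mu)=\operatorname{diag}(1-\mu,\mu)$. Since $m_0\ge m/5$, we also have $\|X-\bar X\|_{\rm ms}\le\sqrt{5/8}<0.8\ell$.

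**Tests.** The hard instance is a direct sum of *tests*. Each test is a tuple satisfying Definition 3.1, and each has a level. There are three kinds.

1. The tuples $X(\mu)$, for $\mu$ in a net of each component of $K\cap I_0$. These have level 0.
2. The scalar tuples with entry $N\mu$ at one index and zero elsewhere, for every index and for $\mu$ in a net of each component of $K\cap[0,\delta]$. Their variance is at most $N\mu^2\le\ell^2$. These also have level 0.
3. The tridiagonal tuples constructed next.

Partition $I_0$ into $O(1/\eta_0)$ intervals of length at most $\eta_0$, and let $\mu$ range over their nets. Put $\xi=\operatorname{dist}(\mu,K)+\eta_0$.

Choose a diagonal matrix $\Xi$, with $\|\Xi\|\le\min\{\xi,1\}$, that moves each eigenvalue of $\bar X(\mu)$ to a point whose $\eta_0$-neighborhood lies in $K$. In case (b), this uses $1-\mu\in K$. Set

$$
B=\min\{N,\lfloor\ell^2/(200\xi^2)\rfloor\}.
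$$

If $B\ge2$, fix $B$ disjoint groups of $\lfloor N/B\rfloor$ indices, and let $Q=\lceil T_1/(B-1)\rceil$. For a group $G$, define $Z_i^G=(N/|G|)\mathbf 1_{i\in G}\,\Xi$.

Include the tuple $Y^j(t)$ of Lemma C.2 as a test of level $j$. Do this for every $j<Q$, every choice of $j+1$ groups defining $Z^0,\dots,Z^j$, and every $t$ in a net of $[0,\eta_0/2]$.

These tests are admissible. The average of $Y^j(t)$ is within $2t\|\Xi\|\le\eta_0$ of $I\otimes(\bar X+\Xi)$, so its spectrum lies in $K$. Its deviation in $\|\cdot\|_{\rm ms}$ is at most

$$
0.8\ell+(1+2t)\sqrt{2B}\,\xi\le\ell.
$$

There are at most $W^{j+1}$ tests of level $j$, where $W=(T_1/\eta)^{O(1)}$. In each such test, give $b$ the entry $(2W)^{-(j+1)/2}$ in the last coordinate and zero elsewhere. Then $\|b\|\le1$.

Apply Lemma C.1 to the direct sum. On every test of level $j$, the last column of $r$ has norm at most

$$
2\epsilon(2W)^{(j+1)/2}. \tag{6}
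$$

Since $\log W=O(\Lambda+\log\log(1/\epsilon))$, our choice of $\epsilon$ makes (6) at most $1/4$ for $j=0$.

**Computation.** Some index occurs at most $T_1/N$ times in the sequence. On its tests of the second kind, $r$ is a polynomial in $\mu$ of degree at most $T_1/N$. This polynomial equals $1$ at zero. By (6) and the net property, it is at most $1/2$ in modulus on $K\cap[0,\delta]$. Hence $T_*\le N+T_1=O(\Lambda T)$.

**The polynomial.** Let $p(\mu)$ be the last diagonal entry of $r(X(\mu))$. Since $r=1-\bar X\pi$, we have $p(0)=1$. In case (a), $p$ is a polynomial of degree $O(\Lambda R)$.

In case (b), the two outer sets of agents are at distance at least $m/3$. So each monomial alternates between them $O(\Lambda(1+S/m))$ times. Between alternations, it is a polynomial in a single reflection. That polynomial reduces to an affine one, with coefficients independent of $\vartheta$. The entries of $r(X(\mu))$ are therefore trigonometric polynomials of degree $O(\Lambda(1+S/m))$. Conjugation by $\operatorname{diag}(1,-1)$ shows that the diagonal entries are even in $\vartheta$. So $p$ is a polynomial in $\mu$ of that degree.

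In both cases $\deg p\le T_1$. The tests of the first kind give $|p|\le1/2$ on $K\cap I_0$.

**Overshoot.** Take a net point $\mu$ with $B\ge2$. Cut the index sequence into $Q$ epochs of at most $B-1$ indices. Each epoch misses a group, so Lemma C.2 applies to tuples included among the tests.

By (6), the net property in $t$, and Markov's inequality,

$$
|p(\mu)|\le\sum_{j<Q}4\epsilon(2W)^{(j+1)/2}\Bigl(\frac{4T_1^2}{\eta_0}\Bigr)^{j}\le e^{O(\Lambda Q)}.
$$

Moreover $Q\le3T_1/B$ and $1/B\le1/N+400\xi^2/\ell^2$. Therefore

$$
\log|p(\mu)|\le C\Lambda^2T\Bigl(\frac1N+\frac{\operatorname{dist}(\mu,K)^2}{\ell^2}\Bigr). \tag{7}
$$

The bracket varies by at most a constant factor on each interval of the partition. So (7) extends to every such interval whose net points all have $B\ge2$.

On the remaining intervals, the bracket is bounded below by a positive constant. Normalize $p$ using Lemma A.1. Then (4) and $\deg p\le T_1$ give (7) there as well.

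This proves (a). For (b), multiply $p$ by $(1-x)^k$ with $k=O(\Lambda(1+\deg p))$. By (4), the product is at most $1/2$ in modulus on $[1/2,1]$. Its modulus does not increase anywhere on $[0,1]$, so it satisfies (2) with budget $C\Lambda^2T$. ∎

**Remark C.3.** Keep only the tests of the first kind, and those of the third kind with $\operatorname{dist}(\mu,K)\le1/N$. Then $\|X_i\|\le7/4$ and $\|Z_i^G\|\le N\xi\le3/2$, so every component has norm at most $4$.

For large $N$, the proof therefore applies to algorithms that solve only this individually smooth subclass. It gives a normalized $p$ with the same degree bound and with $|p|\le1/2$ on $K$. In addition,

$$
\log|p(x)|\le C\Lambda^2T/N\qquad\text{for }x\in[0,1]\text{ with }\operatorname{dist}(x,K)\le1/(2N). \tag{8}
$$

## D Proofs of the Consequences

### D.1 Proof of Corollary 5.2

For (a), the inequality is immediate. Equality follows by applying (4) to a normalized polynomial attaining $D(K)$.

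For (b), let $p_0$ be normalized and attain $D_0=D(K\cap[0,\delta])\le D(K)$. Let $q$ be the Chebyshev polynomial for $[\delta,1]$ from Appendix A. Take $k=\lceil D_0\log_2(1/\sigma)\rceil+1$. Then $p_0q^k$ is at most $1/2$ in modulus on $K$, and at most $\sigma^{-D_0}$ on $[0,1]$. It satisfies (2) with the stated budget and degree.

Part (c) follows from the Chebyshev bounds in Appendix A. ∎

### D.2 Proof of Theorem 5.3

Set

$$
\sigma=N^{-1/2},\quad a=N^{2\alpha}\sigma,\quad M=\lceil\log^3N\rceil,\quad \lambda_j=e^{j/M}\ (j\in\mathbb Z),\quad \eta=e^{-\log^6N},
$$

and define

$$
K=[\sigma,a]\ \cup\bigcup_{a\le\lambda_j\le1/2}[\lambda_j,\lambda_j+\eta]\ \cup\ [1/2,1].
$$

We may restrict to $N\le T\le N^2$, so that $\Lambda=O(\log^6N)$ and $\Phi=N^{o(1)}$.

**Upper bounds.** Let
$$
q(x)=(1-x)^k\prod_{a\le\lambda_j\le1/2}(1-x/\lambda_j),
$$
with $k$ a large multiple of $\log^5N$. The product has $O(\log^4N)$ factors. So $|q|\le1$ on $[0,a]$, and $|q|\le\sigma/2$ on the rest of $K$.

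Let $p_0$ be a normalized polynomial attaining $D([\sigma,a])=O(N^\alpha)$. By (4), the polynomial $p_0\,q^{\deg p_0}$ shows that $D(K)=O(N^\alpha\log^5N)$. Evaluating it with exact products proves item 1.

Since $K\cap[0,\delta]=\{\sigma\}$, we have $T_*=2N$. Also $R_*(2N)=O(N^{1/4})$. Theorem 4.1 now gives item 2.

**Lower bound.** Let $p$ be the polynomial from Remark C.3. Put $\beta=\frac12-\frac1{\log N}$, $\rho=\frac1{4N}$, and $G(t)=e^{-\beta t}\log|1-e^t|$. The classical Mellin transform of $\log|1-x|$ gives

$$
\int_{\mathbb R}G(t)\,dt=\frac\pi\beta\cot(\pi\beta)\ge\frac{c}{\log N}.
$$

The smoothed function $G_\rho(t)=\rho^{-1}\int_t^{t+\rho}G$ has the same integral. Its total variation is

$$
\rho^{-1}\int_{\mathbb R}|G(t+\rho)-G(t)|\,dt=O(\log N),
$$

because $G$ has a single logarithmic singularity, and both $G$ and $G'$ decay exponentially. Any Riemann sum of $G_\rho$ with mesh $1/M$ is therefore at least $c/(2\log N)$.

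Apply this at the points $j/M-\log\zeta$, multiply by $\zeta^{-\beta}$, and sum over the zeros of $p$:

$$
\frac{c}{2\log N}\sum_\zeta\zeta^{-\beta}\le\frac1M\sum_{j\in\mathbb Z}\frac1\rho\int_{j/M}^{j/M+\rho}e^{-\beta t}\log|p(e^t)|\,dt. \tag{9}
$$

We bound the integrand in three ranges.

- For $e^t\le a$, we have $|p(e^t)|\le1$.
- For $a<e^t\le1$, the sampled points lie within $1/(2N)$ of $K$, so (8) applies.
- For $e^t>1$, we have $|p(e^t)|\le(e^t/\sigma)^{\deg p}$.

The right side of (9) is thus $O\bigl(\Lambda^2(T/N)a^{-1/2}+\deg p\cdot\log N\bigr)$.

On the other hand, $p(\sigma)\le1/2$ forces $\sum_\zeta\sigma/\zeta\ge1/2$. Since $\sigma/\zeta\le1$, it follows that $\sum_\zeta\zeta^{-\beta}\ge\sigma^{-\beta}/2\ge cN^{1/4}$. Combining the two estimates yields

$$
\frac{T}{N^{1+\alpha}}+\frac{\deg p}{N^{1/4}}\ge\frac1{(\log N)^{O(1)}}.
$$

In the batch model, $\deg p=O(\Lambda R)$. On the path, $\deg p=O(\Lambda^2(1+S/m))$. This proves item 3 in both models. ∎
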